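# EVENLY RADIANT SETS AND THE LIPSCHITZ STRUCTURE OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonempty set is evenly radiant if it is an intersection of level sets $[p<1]$ of continuous superlinear functionals. We ask how much of a normed space can be recovered from the inclusion order among these sets. We prove that two real Banach spaces of dimension at least two have isomorphic lattices of evenly radiant sets if and only if their closed hyperplanes are Lipschitz isomorphic. The same holds for the lattices of extended-real valued evenly radiant functions and of consistently radiant functions. Hence each of these lattices determines such a space up to Lipschitz isomorphism, whereas all separable infinite-dimensional Banach spaces have the same lattice of closed radiant sets. Completeness cannot be dropped from the classification. A main step, of independent interest, is that a bi-Lipschitz bijection between open subsets of two normed spaces agrees, near any given point, with a bi-Lipschitz bijection between the whole spaces.

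**Key words:** *evenly radiant sets, consistently radiant functions, superlinear separation, order isomorphisms, Lipschitz classification*

**Mathematics Subject Classification:** *52A30, 46B80, 26B25, 49N15*

## 1 Introduction

A set is radiant if it contains the segment joining each of its points to the origin. Such sets admit a separation theory in which superlinear functionals take the place of linear ones [18, 19, 24]. Zaffaroni [25] developed two versions of it. Intersections of sets $[p\le 1]$, with $p$ continuous and superlinear, are the closed radiant sets, and intersections of sets $[p<1]$ are the evenly radiant sets. The latter lead to evenly radiant and to consistently radiant functions. Each version has its polarity and its conjugation, and the two theories run in parallel.

Polarities and conjugations are order-reversing correspondences, so it is natural to ask what the ordered families on which they act know about the underlying space. For convex objects the answer is linear: order isomorphisms of lower semicontinuous convex functions come from affine changes of variable, in $\mathbb R^n$ [2] and in Banach spaces [13] (see also [7]). For closed radiant sets, classical results of infinite-dimensional topology show that very little survives. The question does not seem to have been considered for evenly radiant sets.

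We show that the passage from $\le$ to $<$ changes the answer completely. Among Banach spaces of dimension at least two, the lattice of evenly radiant sets records exactly the Lipschitz type of a closed hyperplane. It therefore determines the space up to Lipschitz isomorphism. It determines Hilbert spaces, $c_0$, and $\ell_p$ and $L_p$ for $1<p<\infty$, up to linear isomorphism.

The closest earlier results that we know are theorems of Banach–Stone type. Order isomorphisms between spaces of Lipschitz functions on bounded complete metric spaces induce Lipschitz homeomorphisms [6, 15]. Under geometric assumptions, isomorphisms of algebras of pointwise Lipschitz or semi-Lipschitz functions induce pointwise Lipschitz homeomorphisms [8, 9]. In our setting only the order is available, and the cones which separate points from an evenly radiant set satisfy no uniform bound. We first obtain a map between the unit spheres which is Lipschitz at each point. Baire's theorem makes it bi-Lipschitz on a small open set, and it remains to pass from this local information to a global equivalence.

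For this purpose we prove that every bi-Lipschitz germ between open subsets of normed spaces extends to a global bi-Lipschitz bijection, with a bound independent of the spaces. In $\mathbb R^n$ such extensions are provided by the Lipschitz Schoenflies theorem [10, 16]. We are not aware of an earlier statement for general normed spaces. One consequence is that normed spaces with Lipschitz isomorphic unit balls are Lipschitz isomorphic.

Section 2 treats order isomorphisms of closed and of evenly radiant sets. Section 3 reduces the order isomorphisms of the two classes of functions to those of sets. Section 4 contains the extension theorem and its consequences for balls and spheres. Section 5 gives the classification, together with examples showing its limits.

## 2 Order Isomorphisms for Radiant Sets

Throughout, $X$ and $Y$ are real normed spaces of dimension at least two, with unit spheres $S_X$ and $S_Y$. We write $[0,x]=\{tx:0\le t\le1\}$ and $[0,x)=[0,x]\setminus\{x\}$. Level sets are denoted by $[f\le k]$, $[f<k]$, and so on. An *order isomorphism* is a bijection which preserves the order in both directions.

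A bijection is *$K$-bi-Lipschitz* if it and its inverse are $K$-Lipschitz. Two metric spaces are *Lipschitz isomorphic* if there is a bi-Lipschitz bijection between them. A map $\varphi$ is *pointwise Lipschitz* if for each $u$ there is $C_u$ such that $\|\varphi(v)-\varphi(u)\|\le C_u\|v-u\|$ for all $v$. A bijection is *pointwise bi-Lipschitz* if both it and its inverse are pointwise Lipschitz.

For unit vectors $u,v$ and $0\le r\le s$, the triangle inequality gives

$$\|ru-sv\|\le (s-r)+r\|u-v\|\le 3\|ru-sv\|. \tag{1}$$

Let $\varphi:S_X\to S_Y$ be a $K_1$-bi-Lipschitz bijection and $\omega$ an increasing $K_2$-bi-Lipschitz bijection of $[0,\infty)$. By (1), the map $ru\mapsto\omega(r)\varphi(u)$ is $3K_1K_2$-bi-Lipschitz. Conversely, a positively homogeneous bi-Lipschitz bijection $T:X\to Y$ gives the bi-Lipschitz bijection $u\mapsto Tu/\|Tu\|$ of the spheres. In particular, the Lipschitz type of the sphere is unchanged by equivalent renorming.

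### 2.1 Closed Radiant Sets

We record the closed case for comparison.

**Proposition 2.1.** *Two infinite-dimensional Banach spaces with the same density character have order isomorphic lattices of closed radiant sets.*

**Proof:** The unit sphere of an infinite-dimensional Banach space is homeomorphic to a closed hyperplane of that space [4]. Infinite-dimensional Banach spaces with the same density character are homeomorphic [23]. So there is a homeomorphism $\varphi$ between the two spheres. The map $ru\mapsto r\varphi(u)$ is a positively homogeneous homeomorphism of the spaces, and it preserves closed radiant sets in both directions. □

### 2.2 Evenly Radiant Sets

Following [25], a set $A\subseteq X$ is *evenly radiant* if it is empty or if, for each $x\notin A$, some continuous superlinear $p:X\to\mathbb R$ satisfies $p(x)\ge1$ and $A\subseteq[p<1]$. Let $\mathcal E(X)$ be the family of nonempty evenly radiant sets, ordered by inclusion. Its members are radiant and contain the origin.

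**Definition 2.2.** *A bijection $T:X\to Y$ is an e-isomorphism if, for every $A\subseteq X$, one has $A\in\mathcal E(X)$ if and only if $T(A)\in\mathcal E(Y)$.*

No continuity is assumed in this definition.

**Theorem 2.3.** *For normed spaces $X$ and $Y$ of dimension at least two, the following hold.*

*a) The order isomorphisms $\mathcal E(X)\to\mathcal E(Y)$ are exactly the maps $A\mapsto T(A)$, where $T$ is an e-isomorphism.*

*b) Every e-isomorphism satisfies $T0=0$, is a homeomorphism of $X\setminus\{0\}$ onto $Y\setminus\{0\}$, and has the form*

$$T(ru)=h(u,r)\,\varphi(u),\qquad u\in S_X,\ r>0. \tag{2}$$

*Here $\varphi:S_X\to S_Y$ is a pointwise bi-Lipschitz bijection, $h$ is continuous, and each $h(u,\cdot)$ is an increasing bijection of $(0,\infty)$.*

*c) If $\varphi:S_X\to S_Y$ is a pointwise bi-Lipschitz bijection, then $ru\mapsto r\varphi(u)$ is an e-isomorphism.*

The proof uses a form in polar coordinates of the conical separation in [25, Theorem 2.7]. For $x=ru$, with $r>0$ and $u\in S_X$, and for a positive integer $n$, put

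$$V_n(x)=\{sv:\ v\in S_X,\ \|v-u\|<1/n,\ s\ge r+n\|v-u\|\}.$$

These sets contain $x$ and decrease as $n$ increases.

**Lemma 2.4.** *A set $A$ containing the origin is evenly radiant if and only if for each $x\notin A$ there is $n$ with $A\cap V_n(x)=\emptyset$.*

**Proof:** Let $x=ru$, and write $d=\|v-u\|$ for $v\in S_X$.

Suppose that $p$ is continuous and superlinear, with $p(x)\ge1$. Choose $M>0$ with $p\ge-M\|\cdot\|$, and take $n\ge Mr(r+1)$. For $sv\in V_n(x)$ we have $p(v)\ge 1/r-Md>0$. Therefore

$$p(sv)\ge(r+nd)(1/r-Md)=1+d\,(n/r-Mr-Mnd)\ge1.$$

Thus $V_n(x)\subseteq[p\ge1]$, which proves necessity.

For sufficiency, fix $n$. Choose a continuous linear functional $\ell$ with $\|\ell\|=\ell(u)=1$, and set

$$p(z)=\frac{\ell(z)-M\|z-\ell(z)u\|}{r},\qquad M\ge 2n\max\{1,1/r\}. \tag{3}$$

Then $p$ is continuous and superlinear, and $p(x)=1$. Suppose that $p(sv)\ge1$, where $s>0$, and let $\delta=\|v-\ell(v)u\|$. Since $\ell(v)>0$, we have $0\le1-\ell(v)\le\delta$, and so $d\le2\delta$. Hence $r\le s(1-Md/2)$. This gives $d<2/M\le1/n$ and $s\ge r(1+Md/2)\ge r+nd$. Thus $[p\ge1]\subseteq V_n(x)$. □

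The lemma has four consequences that we use repeatedly.

1. $\mathcal E(X)$ is closed under arbitrary intersections and finite unions.
2. $X\setminus V_n(x)\in\mathcal E(X)$. Indeed, if $y\in V_n(x)$, the triangle inequality gives $V_m(y)\subseteq V_n(x)$ for all large $m$.
3. For $F\subseteq S_X$, the cone $C_F=\{0\}\cup\{ru:r>0,\ u\in F\}$ belongs to $\mathcal E(X)$ if and only if $F$ is closed.
4. Let $\mathcal I(X)$ be the family of nonempty radiant sets contained in a single ray $\mathbb R_+u$. Then $\mathcal I(X)\subseteq\mathcal E(X)$.

**Proof of Theorem 2.3:**

a) We recover points from the order as in [22]. The segments $[0,x]$, $x\ne0$, are exactly the members of $\mathcal E(X)$ which have a greatest proper subset in $\mathcal E(X)$. For $[0,x]$, this subset is $[0,x)$. Conversely, if $B$ is such a subset of $A$ and $x\in A\setminus B$, then $[0,x]$ is contained in $A$ but not in $B$, so it equals $A$.

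An order isomorphism $\Theta$ therefore defines a bijection $T$ by $\Theta[0,x]=[0,Tx]$, with $T0=0$. Since $x\in A$ is equivalent to $[0,x]\subseteq A$, we get $\Theta A=T(A)$. The converse is immediate.

b) The least member of $\mathcal E(X)$ containing $x$ is $[0,x]$, so $T[0,x]=[0,Tx]$. Thus $T0=0$, and $T$ maps rays increasingly onto rays. This gives (2), with a bijection $\varphi$ and with increasing bijections $h(u,\cdot)$, which are necessarily continuous. Since $T(C_F)=C_{\varphi(F)}$, the map $\varphi$ is a homeomorphism.

Fix $u\in S_X$, and for $v\in S_X$ write

$$d=\|v-u\|,\qquad d'=\|\varphi(v)-\varphi(u)\|.$$

The set $T^{-1}(Y\setminus V_m(Tx))$ is evenly radiant and misses $x$. Hence $T(V_n(x))\subseteq V_m(Tx)$ for some $n$. Apply this with $x=ru$ to the point $(r+nd)v$. We find that for all $r$ and $m$ there is $n$ such that

$$h(v,r+nd)\ge h(u,r)+md'\qquad\text{whenever } d<1/n. \tag{4}$$

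This remains true if $n$ is increased. In the same way, $T^{-1}(V_m(Tx))\subseteq V_1(x)$ for some $m$. Apply this to the point $(h(u,r)+md')\varphi(v)$. We find that for each $r$ there is $m$ such that

$$h(v,r)\le h(v,r+d)\le h(u,r)+md'\qquad\text{whenever } d'<1/m. \tag{5}$$

By (5), $\limsup_{v\to u}h(v,r)\le h(u,r)$. By (4), $\liminf_{v\to u}h(v,r)\ge h(u,r')$ for every $0<r'<r$. So $h$ is separately continuous. Being monotone in $r$, it is jointly continuous. The same applies to $T^{-1}$, and hence $T$ is a homeomorphism away from the origin.

It remains to compare $d'$ with $d$. For $r\in[1,2]$, choose $m$ as in (5). Then choose $n$ as in (4), with $m+1$ in place of $m$, and so large that $d<1/n$ implies $d'<1/m$. Subtraction gives

$$h(v,r+nd)-h(v,r)\ge d'\qquad\text{for all } v \text{ with } d<1/n. \tag{6}$$

For fixed $n$, the set of $r\in[1,2]$ satisfying (6) is closed. By Baire's theorem, a single $n$ works on some interval $[a,b]\subseteq[1,2]$ with $a<b$.

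Let $0<d<1/n$, and put $N=\lfloor (b-a)/(nd)\rfloor+1$. Add the inequalities (6) for $r=a+jnd$, $j=0,\dots,N-1$. The sum telescopes and $a+Nnd<3$, so $Nd'\le h(v,3)$. Therefore

$$d'\le\frac{n\,h(v,3)}{b-a}\,d .$$

Since $h(\cdot,3)$ is bounded near $u$, and $d'\le2$ everywhere, there is $C_u$ with $d'\le C_ud$ for all $v$. The same argument applies to $\varphi^{-1}$.

c) The map $ru\mapsto r\varphi(u)$ sends $V_n(ru)$ into $V_m(r\varphi(u))$ when $n\ge mC_u$. By Lemma 2.4, preimages of evenly radiant sets are evenly radiant. The same holds for the inverse map. □

The strict polarity $A\mapsto A^\wedge$ of [25] is an order-reversing bijection from $\mathcal E(Y)$ onto the family of its polars. By the theorem, the bijections from $\mathcal E(X)$ onto that family which reverse the order in both directions are exactly the maps $A\mapsto T(A)^\wedge$.

Completeness gives further regularity.

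**Proposition 2.5.** *Let $X$ be a Banach space and let $T:X\to Y$ be an e-isomorphism, written as in (2). Then $Y$ is a Banach space. Moreover $\varphi$ is locally bi-Lipschitz on a dense open subset of $S_X$, and $T$ is locally bi-Lipschitz on a dense open subset of $X$.*

**Proof:** The space $Y\setminus\{0\}$ is homeomorphic to $X\setminus\{0\}$, so it is completely metrizable. It is therefore a dense $G_\delta$ in the completion of $Y$. If some point $z$ of the completion were outside $Y$, then $Y$ and $z+Y$ would be disjoint residual sets. So $Y$ is complete.

The closed sets

$$F_k=\{u\in S_X:\|\varphi(v)-\varphi(u)\|\le k\|v-u\|\ \text{for all } v\in S_X\}$$

cover $S_X$. By Baire's theorem their interiors have dense union, and $\varphi$ is locally Lipschitz on this union. The same holds for $\varphi^{-1}$. Since $\varphi$ is a homeomorphism, the assertion about $\varphi$ follows.

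By (5) and the bound $d'\le C_ud$, the closed sets

$$G_k=\{(u,r):\ h(v,r+\|v-u\|)\le h(u,r)+k\|v-u\|\ \text{whenever } \|v-u\|<1/k\}$$

cover $S_X\times(0,\infty)$. Their interiors again have dense union. Let $W\times J\subseteq G_k$ be open, with $J$ an interval and $\operatorname{diam}W<1/k$. By monotonicity in $r$, the function $h$ is $k$-Lipschitz in its first variable on $W\times J$.

Given $(u,r)\in W\times J$ and a small $t>0$, choose $v\in W$ with $\|v-u\|=t$. This is possible because $S_X$ is connected. Using the definition of $G_k$ at $(v,r+t)$ and at $(u,r)$, we obtain

$$h(u,r+2t)\le h(v,r+t)+kt\le h(u,r)+2kt.$$

So the continuous increasing function $h(u,\cdot)$ has upper right Dini derivative at most $k$ on $J$, and is $k$-Lipschitz there. Thus $T$ is locally Lipschitz on a dense open set. Apply the same argument to $T^{-1}$, and intersect the first set with the preimage of the second. □

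## 3 Radiant Functions

Let $\overline{\mathbb R}=[-\infty,+\infty]$. We recall three definitions from [25]. A function $f:X\to\overline{\mathbb R}$ is *radiant* if it is nondecreasing along each ray. It is *evenly radiant* if $[f\le k]$ is evenly radiant for every real $k$. A radiant function is *consistently radiant* if every $x\ne0$ has a neighbourhood $U$ such that $f(x+tz)\ge f(x)$ for all $t>0$ and $z\in U$.

**Theorem 3.1.** *Let $\mathcal F(X)$ and $\mathcal F(Y)$ be the classes of all evenly radiant functions, or the classes of all consistently radiant functions, on $X$ and $Y$, with the pointwise order. The order isomorphisms $\mathcal F(X)\to\mathcal F(Y)$ are exactly the maps*

$$\Theta f=\gamma\circ f\circ T^{-1}, \tag{7}$$

*where $T:X\to Y$ is an e-isomorphism and $\gamma$ is an increasing bijection of $\overline{\mathbb R}$.*

We need the description by strict level sets from [25, Theorem 3.6]. We include the level $+\infty$, which matters for functions taking that value, and therefore give the proof.

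**Lemma 3.2.** *A function $f$ is consistently radiant if and only if $[f<k]$ is evenly radiant for every $k\in(-\infty,+\infty]$.*

**Proof:** Let $f$ be consistently radiant, let $[f<k]$ be nonempty, and let $x\notin[f<k]$. Then $x=ru\neq0$. The functional (3) satisfies $p(x+w)=1+p(w)$. If $w\ne0$ and $p(w)\ge0$, then $w=tz$ with $t=\ell(w)/r>0$ and $\|z-x\|\le r/M$. For large $M$ it follows that $[p\ge1]\subseteq[f\ge f(x)]$. So $p$ separates $x$ from $[f<k]$.

Conversely, the condition on level sets makes $f$ radiant. Let $x\ne0$. If $[f<f(x)]$ is empty, any neighbourhood $U$ will do. Otherwise let $p$ separate $x$ from this set. For $t>0$ and $z\in U=[p>0]$ we have $p(x+tz)\ge1$, and hence $f(x+tz)\ge f(x)$. □

Since $[f\le k]=\bigcap_{s>k}[f<s]$, consistently radiant functions are evenly radiant. Both classes are closed under the pointwise maximum and minimum of two functions. Both contain the constants and the functions

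$$e_{A,c}(x)=\begin{cases}c& x\in A\\ +\infty& x\notin A\end{cases}\qquad A\in\mathcal E(X),\quad c\in[-\infty,+\infty).$$

**Proof of Theorem 3.1:** The descriptions by level sets show that (7) defines an order isomorphism.

For the converse, call $f\in\mathcal F(X)$ *irreducible* if $f\not\equiv+\infty$ and $f$ is not the minimum of two members of $\mathcal F(X)$ which both differ from $f$. This notion depends only on the order. We claim that the irreducible functions are the $e_{I,c}$ with $I\in\mathcal I(X)$.

Suppose that $g_1,g_2\ge e_{I,c}$ and that both differ from $e_{I,c}$. Then each $g_i$ exceeds $c$ at some point of $I$. At the farther of these two points both exceed $c$. So $e_{I,c}$ is irreducible.

Now let $f$ be irreducible, and put $I=[f<+\infty]$. Suppose that $I$ contains nonzero points with different directions $u_1,u_2$. Cover $S_X$ by closed sets $F_1\not\ni u_1$ and $F_2\not\ni u_2$. Then $f$ is the minimum of the two functions $\max\{f,e_{C_{F_i},-\infty}\}$, and both differ from $f$. This is impossible, so $I\in\mathcal I(X)$.

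If $f$ took two values on $I$, we could choose a real $k$ strictly between them. Then $f$ would be the minimum of $\max\{f,k\}$ and $\max\{f,e_{[f\le k],-\infty}\}$, and again both differ from $f$. This proves the claim.

We have $e_{I,c}\le e_{I',c'}$ if and only if $I\supseteq I'$ and $c\le c'$. Among irreducible functions, the $e_{\{0\},c}$ are exactly those whose majorants in $\mathcal F(X)$ form a chain. Indeed, for $I\neq\{0\}$ and $c<c'<+\infty$, the majorants $e_{\{0\},c}$ and $e_{I,c'}$ of $e_{I,c}$ are incomparable.

Hence an order isomorphism $\Theta$ satisfies $\Theta e_{\{0\},c}=e_{\{0\},\gamma(c)}$ for an increasing bijection $\gamma$ of $[-\infty,+\infty)$. Put $\gamma(+\infty)=+\infty$. Comparison with these functions gives

$$\Theta e_{I,c}=e_{\theta_c(I),\gamma(c)},$$

where each $\theta_c:\mathcal I(X)\to\mathcal I(Y)$ is an order isomorphism.

For $c\le c'$, the inclusion $\theta_c(I)\supseteq\theta_{c'}(I')$ is equivalent to $I\supseteq I'$. Taking $I'=I$ gives $\theta_c(I)\supseteq\theta_{c'}(I)$. Taking $I'=\theta_{c'}^{-1}(\theta_c(I))$ gives $I\supseteq I'$, and so the opposite inclusion. Thus $\theta_c=\theta$ does not depend on $c$.

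As in Theorem 2.3 a), there is a bijection $T:X\to Y$ with $\theta[0,x]=[0,Tx]$. For $c<+\infty$,

$$f(x)\le c\iff f\le e_{[0,x],c}\iff\Theta f\le e_{[0,Tx],\gamma(c)}\iff(\Theta f)(Tx)\le\gamma(c).$$

This proves (7). Finally, $T(A)=[\Theta e_{A,-\infty}\le0]$ is evenly radiant for every $A\in\mathcal E(X)$, and the same holds for $T^{-1}$. So $T$ is an e-isomorphism. □

## 4 Bi-Lipschitz Maps

Proposition 2.5 provides only local Lipschitz equivalences. The following theorem makes them global.

**Theorem 4.1.** *Let $E,F$ be normed spaces and let $f:U\to V$ be a $K$-bi-Lipschitz bijection between open sets $U\subseteq E$ and $V\subseteq F$, where $K\ge2$. For every $a\in U$ there is a $K^C$-bi-Lipschitz bijection $G:E\to F$ which agrees with $f$ near $a$. Here $C$ is an absolute constant.*

We construct an expanding map of $F$ which is conjugate by $f$ to a dilation near the origin, and is itself a dilation near infinity. We then continue the conjugacy by the classical iteration of Koenigs and Poincaré. The use of radial stretchings in two charts comes from geometric topology [5, 20]. A gluing of self-similar shells in sequence spaces appears in [26].

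**Proof:** We use the fact that a map on a normed space which is locally Lipschitz with one fixed constant is globally Lipschitz with that constant.

After translations we have $a=0$ and $f(0)=0$. Replacing $f$ by $tf(\cdot/t)$ for a large $t$, we may assume that $U$ and $V$ contain the closed balls of radius $K^{10}$ about the origin.

Put $\lambda=K^3$. Define increasing bijections of $[0,\infty)$ by

$$\omega_1(t)=\begin{cases}\lambda t&t\le2\lambda\\ t&t\ge4\lambda^2\end{cases}\qquad\qquad\omega_2(t)=\begin{cases}t&t\le1\\ \lambda t&t\ge2\end{cases}$$

and by affine interpolation on the remaining intervals. Both are $2\lambda$-bi-Lipschitz and satisfy $\omega_i(t)\ge t$. Let $\alpha(ru)=\omega_1(r)u$ on $E$ and $\beta(ru)=\omega_2(r)u$ on $F$, where $\|u\|=1$. By (1), these maps are $6\lambda$-bi-Lipschitz. They do not decrease norms, and $\alpha(U)=U$.

Define a bijection $Q$ of $F$ by $Q=f\alpha f^{-1}$ on $V$ and $Q=\mathrm{id}$ outside $V$. Since $4K\lambda^2\le K^9$, it fixes every $y$ with $\|y\|\ge K^9$. The open sets $V$ and $\{\|y\|>K^9\}$ cover $F$, so $Q$ is $6\lambda K^2$-bi-Lipschitz. Hence $P=\beta Q$ is a $K^{14}$-bi-Lipschitz bijection of $F$. We claim that

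$$P(f(x))=f(\lambda x)\qquad\text{if }\|x\|\le K^{-4}, \tag{8}$$

$$P(y)=\lambda y\qquad\text{if }\|y\|\ge K^9, \tag{9}$$

$$\|P(y)\|\ge K\|y\|\qquad\text{for all } y\in F. \tag{10}$$

For (8), the point $Q(f(x))=f(\lambda x)$ has norm at most $1$, so $\beta$ fixes it. Equality (9) is immediate. To prove (10), first let $\|y\|\le2K^2$. Then $\|f^{-1}(y)\|\le2\lambda$, and

$$\|P(y)\|\ge\|Q(y)\|=\|f(\lambda f^{-1}(y))\|\ge\lambda K^{-2}\|y\|=K\|y\|.$$

If $\|y\|\ge2K^2$, then $\|Q(y)\|\ge K^{-2}\|y\|\ge2$, and so $\|P(y)\|=\lambda\|Q(y)\|\ge K\|y\|$.

Now define

$$G(x)=P^n\big(f(\lambda^{-n}x)\big)\qquad\text{for any integer } n\ge0 \text{ with }\|x\|\le K^{3n-4}. \tag{11}$$

By (8), the value does not depend on $n$. The map $G$ agrees with $f$ near the origin and satisfies $G(\lambda x)=P(G(x))$. It is injective, since it is injective on every ball.

If $\|y\|\le K^{n-5}$, then (10) gives $\|P^{-n}(y)\|\le K^{-5}$. Hence $P^{-n}(y)=f(x)$ with $\|x\|\le K^{-4}$, and $y=G(\lambda^nx)$. So $G$ is bijective, and

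$$G^{-1}(y)=\lambda^nf^{-1}\big(P^{-n}(y)\big)\qquad\text{if }\|y\|\le K^{n-5}. \tag{12}$$

Put $R=K^{38}$. Taking $n=14$ in (12), we see that $\|y\|\le K^9$ implies $\|G^{-1}(y)\|\le R$. By (9), each of the maps $g=G$ and $g=G^{-1}$ therefore satisfies

$$g(\lambda z)=\lambda g(z)\qquad\text{if }\|z\|>R. \tag{13}$$

On the ball of radius $\lambda^2R=K^{44}$, formulas (11) and (12) hold with $n=49$. So $g$ is $K^C$-Lipschitz on that ball, for an absolute constant $C$. If $\|z\|\ge\lambda^2R$, choose $j\ge1$ with $R<\|\lambda^{-j}z\|<\lambda^2R$. By (13), $g=\lambda^jg(\lambda^{-j}\,\cdot)$ near $z$. Thus $g$ is locally $K^C$-Lipschitz everywhere, and hence $K^C$-Lipschitz. □

**Corollary 4.2.** *Normed spaces whose closed unit balls are Lipschitz isomorphic are themselves Lipschitz isomorphic.*

**Proof:** Let $f$ be a bi-Lipschitz bijection of the closed balls, and let $B_1,B_2$ be the open balls. Each is open and dense in the corresponding closed ball. Hence $B_1\cap f^{-1}(B_2)$ and its image $f(B_1)\cap B_2$ are nonempty and open in the ambient spaces. Apply Theorem 4.1. □

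For spheres we obtain an equivalence. Recall that all closed hyperplanes of a normed space are linearly isomorphic.

**Proposition 4.3.** *For normed spaces $X,Y$ of dimension at least two, with closed hyperplanes $H_X,H_Y$ through the origin, the following are equivalent:*

*a) some nonempty open subsets of $S_X$ and $S_Y$ are Lipschitz isomorphic;*

*b) $H_X$ and $H_Y$ are Lipschitz isomorphic;*

*c) $S_X$ and $S_Y$ are Lipschitz isomorphic.*

The implication b) ⇒ c) is an inversion argument of the kind used in [14, 26].

**Proof:** By renorming, assume that $X=H_X\oplus_2\mathbb R$ and $Y=H_Y\oplus_2\mathbb R$. The stereographic map

$$\sigma_X(z)=\frac{(2z,\ \|z\|^2-1)}{\|z\|^2+1}$$

is a homeomorphism of $H_X$ onto $S_X\setminus\{(0,1)\}$, with inverse $(w,t)\mapsto w/(1-t)$. It is bi-Lipschitz on bounded sets. Define $\sigma_Y$ in the same way.

a) ⇒ b) Shrink the two open sets so that they stay at positive distance from the poles $(0,1)$. In the charts $\sigma_X,\sigma_Y$ we obtain a bi-Lipschitz bijection between nonempty open subsets of $H_X$ and $H_Y$. Theorem 4.1 applies.

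b) ⇒ c) Let $G:H_X\to H_Y$ be a $K$-bi-Lipschitz bijection with $G(0)=0$. Let $\psi=\sigma_YG\sigma_X^{-1}$, extended by $\psi(0,1)=(0,1)$. This is a bijection of the spheres, and it is Lipschitz on the part of $S_X$ where $t\le1/2$.

Let $\iota(z)=z/\|z\|^2$, on either hyperplane. For $0<\|z\|\le\|w\|$,

$$\|\iota z-\iota w\|\le\frac{\|z-w\|}{\|w\|^2}+\frac{\|w\|^2-\|z\|^2}{\|z\|\,\|w\|^2}\le\frac{3\|z-w\|}{\|z\|\,\|w\|}.$$

Put $G^*=\iota G\iota$ and $G^*(0)=0$. Two applications of this estimate, together with $\|G(z)\|\ge\|z\|/K$, show that $G^*$ is $9K^3$-Lipschitz.

The reflection $J(w,t)=(w,-t)$ satisfies $\sigma_X\iota=J\sigma_X$, and likewise in $Y$. So on the part of $S_X$ where $t\ge-1/2$ we have $\psi=J\sigma_YG^*\sigma_X^{-1}J$, which is Lipschitz there. Two points which do not lie together in either part are at distance at least $1$, while their images are at distance at most $2$. Thus $\psi$ is Lipschitz. The same argument applies to $\psi^{-1}$.

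The implication c) ⇒ a) is trivial. □

## 5 An Application to the Classification of Banach Spaces

We can now answer the question raised in the Introduction.

**Theorem 5.1.** *Let $X$ be a Banach space and $Y$ a normed space, both of dimension at least two. The following are equivalent:*

*a) the lattices $\mathcal E(X)$ and $\mathcal E(Y)$ are order isomorphic;*

*b) the lattices of evenly radiant functions $X\to\overline{\mathbb R}$ and $Y\to\overline{\mathbb R}$ are order isomorphic;*

*c) the lattices of consistently radiant functions $X\to\overline{\mathbb R}$ and $Y\to\overline{\mathbb R}$ are order isomorphic;*

*d) the closed hyperplanes of $X$ and $Y$ are Lipschitz isomorphic;*

*e) the spheres $S_X$ and $S_Y$ are Lipschitz isomorphic;*

*f) there is a positively homogeneous bi-Lipschitz bijection of $X$ onto $Y$.*

**Proof:** By Theorems 2.3 and 3.1, each of a), b) and c) is equivalent to the existence of an e-isomorphism. If one exists, Proposition 2.5 shows that the homeomorphism $\varphi$ is bi-Lipschitz between two nonempty open subsets of the spheres. Proposition 4.3 then gives d), and it also shows that d) and e) are equivalent. The equivalence of e) and f) was noted after (1). Finally, e) implies a) by Theorem 2.3 c). □

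**Corollary 5.2.** *Banach spaces of dimension at least two with isomorphic lattices of evenly radiant sets are Lipschitz isomorphic. The converse holds when each space is isomorphic to its own closed hyperplanes. Two arbitrary nonzero Banach spaces $E,F$ are Lipschitz isomorphic if and only if $\mathcal E(E\oplus\mathbb R)$ and $\mathcal E(F\oplus\mathbb R)$ are isomorphic.*

**Proof:** The first assertion follows from condition f) of Theorem 5.1, and the other two from condition d). □

We do not know whether the converse in Corollary 5.2 holds without the extra assumption. By Theorem 5.1, this amounts to asking whether Lipschitz isomorphic Banach spaces always have Lipschitz isomorphic hyperplanes.

**Corollary 5.3.** *Let $X$ be a Hilbert space of dimension at least two, or $c_0$, or one of $\ell_p$ and $L_p[0,1]$ with $1<p<\infty$. Let $Y$ be a normed space of dimension at least two. Then $\mathcal E(Y)$ is order isomorphic to $\mathcal E(X)$ if and only if $Y$ is linearly isomorphic to $X$.*

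**Proof:** If the lattices are isomorphic, then $Y$ is complete and Lipschitz isomorphic to $X$. A Banach space Lipschitz isomorphic to one of the listed spaces is linearly isomorphic to it. For Hilbert spaces this is due to Enflo (see [3]), for $\ell_p$ and $L_p$ see [12], and for $c_0$ see [11]. The converse follows from condition f). □

For instance, the spaces $\ell_p$, $1<p<\infty$, have pairwise non-isomorphic lattices of evenly radiant sets. By Proposition 2.1, their lattices of closed radiant sets are all isomorphic.

The first example below shows that the linear structure cannot be recovered in general. The second shows that Theorem 5.1 needs completeness.

**Example 5.4.** Let $E,F$ be Banach spaces which are Lipschitz isomorphic but not linearly isomorphic. Nonseparable pairs are given in [1], and separable ones in the preprints [17, 21]. By Corollary 5.2, the spaces $E\oplus\mathbb R$ and $F\oplus\mathbb R$ have isomorphic lattices of evenly radiant sets. They are not linearly isomorphic, because their closed hyperplanes are not.

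**Example 5.5.** Let $1<p<q<\infty$, and let $X_p,X_q$ be the space of finitely supported sequences with the norms $\|\cdot\|_p$ and $\|\cdot\|_q$. We show that $\mathcal E(X_p)$ and $\mathcal E(X_q)$ are isomorphic.

Write a sequence as $(a,z)$, where $a$ is its first entry and $z$ is its tail. The formula $N(a,z)=(|a|^p+\|z\|_q^p)^{1/p}$ defines an equivalent norm on $X_q$. Hence $\rho(w)=N(w)\,w/\|w\|_q$, with $\rho(0)=0$, is a bi-Lipschitz bijection of $X_q$ which preserves supports. Define $\Phi:X_p\to X_q$, by induction on the position of the last nonzero entry, through

$$\Phi(0)=0,\qquad\Phi(a,z)=\rho\big(a,\Phi(z)\big).$$

By induction, $\Phi$ permutes the sequences supported in $\{1,\dots,n\}$ for each $n$, and $\|\Phi(x)\|_q=\|x\|_p$.

This equality shows that $\Phi$ is Lipschitz at the origin. If $\Phi$ is Lipschitz at $z$, the recursion shows that it is Lipschitz at $(a,z)$. So $\Phi$ is pointwise Lipschitz. The same induction applies to the inverse, because $\Phi^{-1}(w)=(a,\Phi^{-1}(z))$ when $\rho^{-1}(w)=(a,z)$. Thus $\Phi$ restricts to a pointwise bi-Lipschitz bijection of the spheres, and Theorem 2.3 gives the required order isomorphism.

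On the other hand, $X_p$ and $X_q$ are not Lipschitz isomorphic. A Lipschitz isomorphism would extend to the completions $\ell_p$ and $\ell_q$, which is impossible by [12]. Each of $X_p,X_q$ is isometric to its hyperplane $\{x_1=0\}$, so their closed hyperplanes are not Lipschitz isomorphic either.
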